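# A short proof of the convergence rate for the Moran particle approximation of Feynman–Kac formulae

Claude

*Autonomous unpublished manuscript*

**Abstract**

Del Moral and Miclo showed that a Moran system of $N$ particles approximates a normalized Feynman–Kac flow at rate $1/\sqrt N$ on bounded time intervals. We give an elementary proof of their theorem. It rests on one remark: when pairs of distinct particles are tested against the linear Feynman–Kac semigroup, the leading term of the drift is nonpositive and can be discarded. The proof applies to any measurable càdlàg Markov mutation on a Polish space and any bounded nonnegative measurable potential, with i.i.d. initial particles. It gives an explicit $\mathbb L^2$ bound for all bounded measurable test functions.

*Keywords:* Moran particle systems; Feynman–Kac formulae; Pair correlations; Weak propagation of chaos

## 1. Introduction

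### 1.1. Motivations

Normalized Feynman–Kac formulae describe, among other things, the conditional laws of nonlinear filtering. Del Moral and Miclo (2000a) proposed to compute them with a Moran particle system and proved an error bound of order $1/\sqrt N$. Their proof derives a nonlinear equation for the limit, extends the martingale problem to a larger domain, and computes a bracket with the carré du champ. It ends with a Gronwall argument over a class of test functions that is assumed stable under the semigroup and under multiplication by the potential.

The obstacle is the nonlinear term created by the normalization. The most direct treatment so far cancels it by multiplying the empirical measure by a random mass. Tested against the backward Feynman–Kac semigroup, the weighted measure is a martingale. One estimates its quadratic variation and then removes the mass. See Del Moral and Miclo (2000b) and, for Fleming–Viot systems, Villemonais (2014) and Cérou et al. (2016). Villemonais already handles bounded measurable test functions without any carré du champ. Martingales built on normalized semigroups give bounds uniform in time under stability assumptions (Rousset, 2006; Journel and Rousset, 2024). Correlations between particles can also be estimated by coupling interaction graphs (Graham and Méléard, 1997; Ferrari and Marić, 2007).

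The work closest to ours is Del Moral et al. (2011, Sections 1.3 and 1.4); see also Del Moral and Miclo (2007). For a variant of the model, they consider sums over $q$ distinct particles, weighted by the $q$th power of the random mass. They show that the expectations satisfy a closed linear equation, and they solve it with an auxiliary system of $q$ interacting particles. The case $q=2$ leads to the rate $1/\sqrt N$.

We borrow three devices from these papers: the backward semigroup, the centering of the test function, and the sum over distinct pairs. Our contribution, which we have not seen used for this purpose, is to observe that the nonlinear term does not have to be cancelled or estimated, because *it has a favourable sign*. The theorem then reduces to a pointwise inequality, (11) below, integrated in time. There is no random mass, quadratic variation, auxiliary interacting system or Gronwall argument, and the equation of the limit is never used.

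Section 2 states the hypothesis and an identity for independent particles. Section 3 constructs the system and proves Dynkin's formula for it. Both are standard and are included to make the paper self-contained. The argument itself is the proof of Proposition 4.1. Section 5 contains examples.

### 1.2. Description of the model and statement of the result

Let $E$ be a Polish space and $\mathscr B_{\rm b}(E)$ the space of bounded measurable real functions on it, with the supremum norm $\|\cdot\|$. Write $\operatorname{osc}(f)=\sup f-\inf f$. We fix a horizon $T\ge0$, a Markov process $(X_t)_{0\le t\le T}$ on $E$ with initial law $\eta_0$, and a measurable potential $(t,x)\mapsto U_t(x)$ such that

$$0\le U_t(x)\le\lambda\qquad\text{on }[0,T]\times E. \tag{1}$$

The process may be inhomogeneous in time. The Feynman–Kac measures are defined, for $f\in\mathscr B_{\rm b}(E)$, by

$$\gamma_t(f)=\mathbb E\Big[f(X_t)\exp\int_0^tU_s(X_s)\,ds\Big],\qquad \eta_t(f)=\frac{\gamma_t(f)}{\gamma_t(1)}.$$

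The Moran system $\xi_t=(\xi^1_t,\dots,\xi^N_t)$ starts from the law $\eta_0^{\otimes N}$. Its particles move as independent copies of $X$. In addition, for every $i$ and $j$, particle $i$ jumps onto particle $j$ at rate $U_t(\xi_t^j)/N$. We set

$$m(x)=\frac1N\sum_{i=1}^N\delta_{x_i}\quad(x\in E^N),\qquad \eta_t^{(N)}=m(\xi_t).$$

**Theorem 1.1.** *Let $X$ be a measurable càdlàg Markov process, in the sense of hypothesis* (H) *below, and let $U$ satisfy* (1). *For all $N\ge1$ and $f\in\mathscr B_{\rm b}(E)$,*

$$\sup_{0\le t\le T}\mathbb E\Big[\big(\eta_t^{(N)}(f)-\eta_t(f)\big)^2\Big]\le\frac{3e^{2\lambda T}-2}{N}\operatorname{osc}(f)^2. \tag{2}$$

*In particular, with $C_T=2\sqrt3\,e^{\lambda T}$,*

$$\sup_{0\le t\le T}\mathbb E\big|\eta_t^{(N)}(f)-\eta_t(f)\big|\le\frac{C_T}{\sqrt N}\|f\|. \tag{3}$$

This contains Theorems 1.1 and 4.2 of Del Moral and Miclo (2000a), as we check in Remark 2.1.

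## 2. Hypothesis and preliminary results

For $(s,x)\in[0,T]\times E$, we are given a law $\mathbb P_{s,x}$ on the càdlàg paths $(X_t)_{s\le t\le T}$ with $X_s=x$. Put $P_{s,t}f(x)=\mathbb E_{s,x}[f(X_t)]$. We assume only the following.

(H) *The family $(\mathbb P_{s,x})$ is Markov and measurable:*

- *under $\mathbb P_{s,x}$, the conditional law of $(X_r)_{r\ge t}$ given $(X_r)_{s\le r\le t}$ is $\mathbb P_{t,X_t}$;*
- *for each $t\le T$ and $f\in\mathscr B_{\rm b}(E)$, the map $(s,x)\mapsto P_{s,t}f(x)$ is measurable on $[0,t]\times E$.*

Extend the paths by $X_r=x$ for $r\le s$. By the Markov property, the finite-dimensional distributions of $\mathbb P_{s,x}$ are compositions of transition operators, so they are measurable in $(s,x)$. By the monotone class theorem, $(s,x)\mapsto\mathbb P_{s,x}$ is a measurable kernel. Together with the right continuity of the paths, this makes all the functions below jointly measurable.

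**Remark 2.1.** In Del Moral and Miclo (2000a), $X$ is a càdlàg Markov process specified by well-posed martingale problems, their hypothesis (H1). Their (H2) makes $(s,x)\mapsto P_{s,t}f(x)$ a pointwise limit of measurable functions, for $f$ in a dense subalgebra of $\mathscr C_{\rm b}(E)$. Measurability extends to $\mathscr C_{\rm b}(E)$ by density and to $\mathscr B_{\rm b}(E)$ by a monotone class argument. Thus (H) holds.

Their potential satisfies (1) for some $\lambda$ depending on $T$. Their norm $|||\cdot|||$ is the gauge of a set $\mathscr D\subset\{f:\|f\|\le1\}$, so $\|f\|\le|||f|||$. Hence (3) implies their estimates (5) and (16). The stability and carré du champ conditions of their (H3) play no part.

A *free system* started from $x\in E^N$ at time $s$ is a process $Y=(Y^1,\dots,Y^N)$ with independent coordinates of laws $\mathbb P_{s,x_1},\dots,\mathbb P_{s,x_N}$. We write $\mathbf E_{s,x}$ for its expectation. Given bounded measurable functions $F$ and $G$ on $[0,T]\times E^N$, we say that $F$ *has free drift* $G$ if

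$$\mathbf E_{s,x}[F_t(Y_t)]-F_s(x)=\mathbf E_{s,x}\int_s^tG_r(Y_r)\,dr\qquad(0\le s\le t\le T,\ x\in E^N). \tag{4}$$

Fix $g\in\mathscr B_{\rm b}(E)$ and define

$$h_t(y)=\mathbb E_{t,y}\Big[g(X_T)\exp\int_t^TU_r(X_r)\,dr\Big],\qquad (t,y)\in[0,T]\times E.$$

Then

$$h_T=g,\qquad\eta_0(h_0)=\gamma_T(g),\qquad\|h_t\|\le e^{\lambda(T-t)}\|g\|. \tag{5}$$

**Lemma 2.2.** *Let $i\ne j$ and $V_t(x)=U_t(x_i)+U_t(x_j)$. The function $F_t(x)=h_t(x_i)h_t(x_j)$ has free drift $-VF$.*

**Proof.** Put $W_t=g(Y_T^i)g(Y_T^j)\exp\int_t^TV_r(Y_r)\,dr$. Along every path,

$$W_t-W_s=-\int_s^tV_r(Y_r)W_r\,dr.$$

Since $Y^i$ and $Y^j$ are independent Markov processes, the conditional expectation of $W_r$ given the past of $Y$ up to time $r$ is $F_r(Y_r)$. Taking expectations gives (4). □

## 3. The interacting particle system

Let $x^{i\leftarrow j}$ be the configuration $x$ with $x_i$ replaced by $x_j$. The selection operator acts on $\phi\in\mathscr B_{\rm b}(E^N)$ by

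$$\hat{\mathscr L}_t\phi(x)=\frac1N\sum_{i,j=1}^NU_t(x_j)\big(\phi(x^{i\leftarrow j})-\phi(x)\big). \tag{6}$$

Its total jump rate is at most $N\lambda$. Choose any $\Lambda>0$ with $\Lambda\ge N\lambda$. Then $K_t={\rm Id}+\Lambda^{-1}\hat{\mathscr L}_t$ is a Markov kernel on $E^N$.

Set $\tau_0=0$ and draw $\xi_0$ from $\eta_0^{\otimes N}$. Suppose that the process has been constructed up to time $\tau_n<T$. Conditionally on this past, proceed as follows.

- Draw a free system $Y$ started from $\xi_{\tau_n}$ at time $\tau_n$. Independently, draw $\tau_{n+1}-\tau_n$ from the exponential law of rate $\Lambda$.
- Set $\xi_t=Y_t$ for $\tau_n\le t<\tau_{n+1}$, $t\le T$.
- If $\tau_{n+1}\le T$, draw $\xi_{\tau_{n+1}}$ from $K_{\tau_{n+1}}(Y_{\tau_{n+1}},\cdot)$.

The $\tau_n$ are the points of a Poisson process, so time $T$ is almost surely reached in finitely many steps.

This is the usual way of adding a bounded jump operator to a generator (Ethier and Kurtz, 1986, Section 4.10), by which Del Moral and Miclo (2000a, Section 3) define their system. We take it as the definition of $\xi$. The only property we need is Dynkin's formula.

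**Lemma 3.1.** *If $F$ has free drift $G$, then*

$$\mathbb E[F_T(\xi_T)]-\mathbb E[F_0(\xi_0)]=\mathbb E\int_0^T(G_t+\hat{\mathscr L}_tF_t)(\xi_t)\,dt. \tag{7}$$

**Proof.** Condition on the construction up to $\tau_n=s<T$, and let $\mathbb E'$ be the conditional expectation. Write $\tau=\tau_{n+1}$ and $\sigma=\tau\wedge T$, and let $Y$ be the free system used at this step. Since $\sigma$ is independent of $Y$, (4) gives

$$\mathbb E'[F_\sigma(Y_\sigma)]-F_s(\xi_s)=\mathbb E'\int_s^\sigma G_r(Y_r)\,dr.$$

By the definition of $K$ and the law of $\tau$,

$$\begin{aligned}\mathbb E'[F_\sigma(\xi_\sigma)-F_\sigma(Y_\sigma)]&=\Lambda^{-1}\,\mathbb E'\big[\mathbf 1_{\{\tau\le T\}}\hat{\mathscr L}_\tau F_\tau(Y_\tau)\big]\\&=\int_s^Te^{-\Lambda(r-s)}\,\mathbb E'\big[\hat{\mathscr L}_rF_r(Y_r)\big]\,dr=\mathbb E'\int_s^\sigma\hat{\mathscr L}_rF_r(Y_r)\,dr.\end{aligned}$$

Add the two identities, recall that $Y=\xi$ on $[s,\sigma)$, take expectations and sum over the first $n$ steps. This gives (7) with $\tau_n\wedge T$ in place of $T$. Let $n\to\infty$ and use dominated convergence. □

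## 4. Quantitative weak propagation of chaos

We compare the second moment of $\eta_T^{(N)}$ directly with the *unnormalized* measure $\gamma_T$.

**Proposition 4.1.** *Under* (H) *and* (1), *for all $N\ge1$ and $g\in\mathscr B_{\rm b}(E)$,*

$$\mathbb E\big[\eta_T^{(N)}(g)^2\big]\le\gamma_T(g)^2+\frac{3e^{2\lambda T}-2}{N}\|g\|^2. \tag{8}$$

**Proof.** We apply Lemma 3.1 to

$$\Phi_t(x)=\frac1{N^2}\sum_{i\ne j}h_t(x_i)h_t(x_j).$$

To compute the integrand in (7), fix $(t,x)$ and abbreviate $m=m(x)$, $h=h_t$, $U=U_t$. For $i\neq j$, the operator (6) sends $h(x_i)h(x_j)$ to

$$\big[m(Uh)-m(U)h(x_i)\big]h(x_j)+h(x_i)\big[m(Uh)-m(U)h(x_j)\big].$$

Adding the free drift of Lemma 2.2, we get $b(x_i)h(x_j)+h(x_i)b(x_j)$, where

$$b(y)=m(Uh)-m(U)h(y)-U(y)h(y).$$

This function satisfies

$$m(b)=-m(U)m(h),\qquad\|b\|\le3\lambda\|h\|. \tag{9}$$

Summing over $i\ne j$, the integrand in (7) is

$$D_t(x)=\frac2{N^2}\sum_{i\ne j}b(x_i)h(x_j)=2m(b)m(h)-\frac2Nm(bh). \tag{10}$$

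By (9), and because $U\ge0$,

$$D_t(x)=-2m(U)\,m(h)^2-\frac2Nm(bh)\le\frac{6\lambda}N\|h_t\|^2. \tag{11}$$

Lemma 3.1 and (5) now give

$$\mathbb E[\Phi_T(\xi_T)]\le\mathbb E[\Phi_0(\xi_0)]+\frac{3(e^{2\lambda T}-1)}N\|g\|^2.$$

The initial particles are independent, so $\mathbb E[\Phi_0(\xi_0)]=(1-1/N)\,\eta_0(h_0)^2\le\gamma_T(g)^2$. At the final time, $\eta_T^{(N)}(g)^2\le\Phi_T(\xi_T)+\|g\|^2/N$. This proves (8). □

**Proof of Theorem 1.1.** Take $g=f-\eta_T(f)$ in (8). Then $\gamma_T(g)=0$, $\|g\|\le\operatorname{osc}(f)$ and $\eta_T^{(N)}(g)=\eta_T^{(N)}(f)-\eta_T(f)$. This is the required bound at time $T$. Any $t\le T$ can serve as the horizon, and the constant increases with the horizon, so (2) follows. The Cauchy–Schwarz inequality and $\operatorname{osc}(f)\le2\|f\|$ give (3). □

**Remark 4.2.** The carré du champ would enter through the diagonal terms $h_t(x_i)^2$. We leave these out and restore them only at time $T$, where they cost at most $\|g\|^2/N$. This is why no regularity is needed.

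The term discarded in (11) is the one that earlier proofs cancel with the random mass $\exp\int_0^t\eta_s^{(N)}(U_s)\,ds$. Discarding it makes (8) crude for a general $g$. But (8) is only used on the kernel of $\gamma_T$, which is also the kernel of $\eta_T$.

The estimate for the unnormalized measures follows as in Del Moral and Miclo (2000a, Corollary 4.4). Put $\gamma_t^{(N)}(f)=\eta_t^{(N)}(f)\exp\int_0^t\eta_s^{(N)}(U_s)\,ds$.

**Corollary 4.3.** *Under* (H) *and* (1), *for all $N\ge1$ and $f\in\mathscr B_{\rm b}(E)$,*

$$\sup_{0\le t\le T}\mathbb E\big|\gamma_t^{(N)}(f)-\gamma_t(f)\big|\le(1+\lambda T)\,e^{\lambda T}\frac{C_T}{\sqrt N}\|f\|.$$

**Proof.** From $\gamma_t(1)=1+\int_0^t\gamma_s(U_s)\,ds$ we get $\gamma_t(f)=\eta_t(f)\exp\int_0^t\eta_s(U_s)\,ds$. Both exponents lie in $[0,\lambda T]$, so

$$\big|\gamma_t^{(N)}(f)-\gamma_t(f)\big|\le e^{\lambda T}\Big(\big|\eta_t^{(N)}(f)-\eta_t(f)\big|+\|f\|\int_0^t\big|\eta_s^{(N)}(U_s)-\eta_s(U_s)\big|\,ds\Big).$$

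Take expectations and apply (3) to $f$ and to each $U_s$. □

## 5. Examples

### 5.1. Mutations

Hypothesis (H) holds for every time-homogeneous càdlàg Markov family with Borel transition kernels $P_t$. Indeed, for $f\in\mathscr C_{\rm b}(E)$, the function $P_tf(x)$ is right-continuous in $t$ and measurable in $x$, hence jointly measurable. A monotone class argument extends this to $\mathscr B_{\rm b}(E)$.

By Remark 2.1, (H) also covers the inhomogeneous Riemannian and Euclidean diffusions of Del Moral and Miclo (2000a, Section 5). No curvature estimate is required, since $C_T$ does not depend on the mutation.

### 5.2. Other selection rates

In (6), replace $U_t(x_j)$ by a measurable rate $w_t(x_i,x_j)\in[0,\lambda]$ such that

$$w_t(y,z)-w_t(z,y)=U_t(z)-U_t(y).$$

This class is discussed in Angeli et al. (2021, Lemma 2.4). It includes $w_t(y,z)=(U_t(z)-U_t(y))_+$ and the Fleming–Viot rate $w_t(y,z)=\lambda-U_t(y)$. The function $b$ becomes

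$$b(y)=\int\big(h(z)-h(y)\big)w_t(y,z)\,m(dz)-U(y)h(y).$$

Clearly $\|b\|\le3\lambda\|h\|$. Exchanging $y$ and $z$ in one term of the double integral gives

$$m(b)=\iint h(z)\big(U(z)-U(y)\big)\,m(dy)\,m(dz)-m(Uh)=-m(U)m(h).$$

Thus (9) still holds. Under (H) and (1), Theorem 1.1 is therefore valid for these systems, with the same proof and the same constants.

### 5.3. Dependence on the horizon

Under (H) and (1) alone, exponential growth of the constant cannot be avoided. Take $E=\{0,1\}$, a motionless process $X$, $f=\mathbf 1_{\{1\}}$ and $U=\lambda f$. Let $\eta_0(f)=1/(2N)$ and $e^{\lambda T}=2N-1$, so that $\eta_T(f)=1/2$.

With probability at least $1/2$, all the particles start at $0$, and they then stay there. Hence $\mathbb E|\eta_T^{(N)}(f)-\eta_T(f)|\ge1/4$. At these values of $\lambda T$, any constant in (3) that depends only on $\lambda T$ must be at least $\sqrt N/4\ge e^{\lambda T/2}/(4\sqrt2)$. We do not claim that the exponent in our $C_T$ is optimal.
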